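\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{{\bar D}}
\newcommand{\one}{\mathbf 1}

\title{A short convergence proof for a vector minmax problem for
controlled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kamal gave a piecewise stationary scheme that steers the average
vector reward of a finite controlled Markov chain to a convex target,
almost surely and against every adversary. We give a short,
self-contained proof of this theorem, for the same scheme and under
the same hypotheses. Blackwell's separation condition is applied at
the end point of each block of play. This removes the need for
limiting trajectories, two time scale analysis and large deviation
bounds.
\end{abstract}

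\noindent\textbf{Key words:} Blackwell approachability, controlled
Markov chains, stationary strategies, empirical frequencies

\section{Introduction}

A controller who has several objectives and faces unknown
disturbances may ask that the vector of average rewards approach a
prescribed set, whatever the disturbances are.
Blackwell~\cite{blackwell} showed how to achieve this in a repeated
game under a separating hyperplane condition. When the rewards are
driven by a controlled Markov chain, a stationary strategy delivers
its long run reward only if it is kept for some time, and the known
schemes differ in how long they keep it. Shimkin and
Shwartz~\cite{shimkin} switch at the returns to a fixed state.
Milman~\cite{milman} plays strategies of finite horizon games over
windows of growing length. Kalathil, Borkar and Jain~\cite{kalathil}
study updating at every step in a Stackelberg model, by means of
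differential inclusions. Kamal~\cite{kamal} keeps a stationary
strategy for a block of time whose length depends on the current
average, and proves almost sure convergence to a convex
target~\cite[Theorem~18]{kamal}. That theorem is our subject. The
original proof, the only one we know for this scheme, starts from a
large deviation bound of Mannor and Tsitsiklis~\cite{mannor}. It
extracts limiting trajectories in a re-scaled time, differentiates
them with the help of a dyadic martingale, and integrates a
differential inequality for the distance to the target.

All of these steps can be dropped. The average at the end of a block
is a convex combination of the average at its start and the mean
reward over the block. Let $y$ be a limit of block ends that is
farthest from the target, and measure heights along the direction
from the nearest target point to $y$. The start of the block is no
higher than $y$, because the target is convex. The mean reward is
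strictly lower, by the separation condition. So $y$ cannot be the
required combination of the two.

The choice of a farthest limit point is taken
from~\cite[Lemma~17]{kamal}, and our Lemma~\ref{block} condenses the
elementary estimates of that paper. The counting argument that
identifies the mean reward is classical in Markov decision theory,
see Derman~\cite{derman}, Altman and Shwartz~\cite{altman} and
Borkar~\cite{borkar}. Our contribution is to treat each block in one
piece, using the hyperplane that belongs to its end point. This
device is akin to the `be the leader' step of online
learning~\cite{kalai}. None of the results of these works is assumed
below.

Section~\ref{basic} recalls the model and the scheme.
Section~\ref{avg} proves an averaging lemma, which is the only
probabilistic step. Section~\ref{asc} deduces the main result,
Theorem~\ref{main}, and Section~\ref{conclusion} records what else
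the argument gives.

\section{Basic setup}
\label{basic}

\emph{The model.}\ \ The state space $S$ and the action spaces $U^p$
of the player and $U^a$ of the adversary are finite. Actions $u,a$ in
state $\theta$ earn a reward $\kappa(\theta,u,a)$ in a compact set
$K\subset\mathbb R^d$, and lead to state $\theta'$ with probability
$p(\theta'|\theta,u,a)$. A (stationary) strategy assigns a
distribution on actions to each state. Write $\Pi^p$ and $\Pi^a$ for
the two sets of strategies. At time $n$ each side selects a strategy
in the light of the past, the player's being $\pi_n$, and the actions
$u_n,a_n$ are then drawn independently. Thus, if $\mathcal G_n$ is
generated by the history up to the state $\theta_n$ together with
$\pi_n$ and $a_n$,
\begin{equation}\label{model}
\mathbb P[u_n=u,\ \theta_{n+1}=\theta'\mid\mathcal G_n]
=\pi_n(u|\theta_n)\,p(\theta'|\theta_n,u,a_n).
\end{equation}
The adversary is otherwise unrestricted. Fix $x_0\in K$, and for
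$n\ge1$ let
\[
x_n:=\frac1n\sum_{j=0}^{n-1}\kappa(\theta_j,u_j,a_j).
\]
As in~\cite{kamal}, these averages are taken to lie in $K$, where the
scheme is defined. This is automatic for convex $K$. With $v$ the
maximum of $\|\kappa(\theta,u,a)-x\|$ over all $\theta,u,a$ and
$x\in K$, we have
\begin{equation}\label{step}
\|x_{n+1}-x_n\|\le v/(n+1).
\end{equation}

\emph{Assumptions.}\ \ The target is a nonempty set $D\subset K$ with
convex closure $\D$. Let $y_\D$ be the point of $\D$ nearest to $y$,
and put $\Delta(y):=\|y-y_\D\|$. Recall that $\Delta$ and
$y\mapsto y_\D$ are $1$-Lipschitz, and that
\begin{equation}\label{proj}
\langle z-y_\D,\ y-y_\D\rangle\le0\qquad\text{for all }z\in\D.
\end{equation}
Every fixed pair $(\pi,\sigma)\in\Pi^p\times\Pi^a$ is assumed to make
the chain ergodic. Its unique stationary distribution
$\eta^{\pi,\sigma}$ gives the long run reward
\[
\bar\kappa(\pi,\sigma):=\sum_{\theta,u,a}
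\eta^{\pi,\sigma}(\theta)\,\pi(u|\theta)\,\sigma(a|\theta)\,
\kappa(\theta,u,a).
\]
The last hypothesis is Blackwell's condition in the form used
in~\cite{kamal}.

\begin{assumption}\label{sep}
Each $x\in K\setminus\D$ admits a strategy $\pi^x\in\Pi^p$ with
\[
\sup_{\sigma\in\Pi^a}
\langle\bar\kappa(\pi^x,\sigma)-x_\D,\ x-x_\D\rangle<0.
\]
\end{assumption}

\emph{The data of the scheme.}\ \ The scheme uses a set of centres
$\mathcal Q\subset K\setminus\D$, a radius $\rho(q)>0$ and a duration
$T(q)>0$ for each centre $q$, and a map
$Q:K\setminus\D\to\mathcal Q$. With $B(q,\rho)$ denoting an open
ball, these satisfy:
\begin{itemize}
\item[(a)] $\langle\bar\kappa(\pi^q,\sigma)-y_\D,\ y-y_\D\rangle<0$
for all $y\in B(q,\rho(q))$ and $\sigma\in\Pi^a$;
\item[(b)] $\|x-q\|<\rho(q)/2$ whenever $q=Q(x)$;
\item[(c)] for each $\epsilon>0$, only finitely many centres have
$\Delta(q)\ge\epsilon$;
\item[(d)] $vT(q)\le\rho(q)/3$.
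\end{itemize}
They are constructed as follows. Since $\bar\kappa$ is bounded, the
inner product in~(a) is continuous in $y$, uniformly in $\sigma$. So
Assumption~\ref{sep} provides a radius as in~(a) around every point
of $K\setminus\D$. Reading $1/0$ as $\infty$, cover each compact
shell
\[
\{x\in K:\ 1/(m+1)\le\Delta(x)\le1/m\},\qquad m=0,1,2,\dots,
\]
by finitely many balls $B(q,\rho(q)/2)$ centred in that shell. Let
$\mathcal Q$ be the set of all these centres, enumerate it, and let
$Q(x)$ be the first centre whose ball contains $x$. Choose $T(q)$
between $\rho(q)/(4v)$ and $\rho(q)/(3v)$. This is the construction
of~\cite{kamal}, with the shell $m=0$ added to cover any points with
$\Delta(x)>1$. We use only (a)--(d), so every choice allowed there is
included.

\emph{The scheme.}\ \ Time is divided into blocks $[s_k,s_{k+1})$,
with $s_0=0$. If $x_{s_k}\in\D$, the player uses an arbitrary fixed
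strategy for one step, and $s_{k+1}=s_k+1$. Otherwise the block has
centre $q=Q(x_{s_k})$, the player uses $\pi^q$ throughout it, and
\begin{equation}\label{switch}
s_{k+1}:=\min\Big\{m:\ \sum_{j=s_k}^{m-1}1/j>T(q)\Big\}.
\end{equation}
In either case $s_k<s_{k+1}<\infty$.

\section{An averaging result}
\label{avg}

The lemma below describes the effect of keeping one strategy for a
positive fraction of the elapsed time. The strategy and the intervals
in it may depend on the whole sample path.

\begin{lemma}\label{average}
Almost every sample path has the following property. Suppose that the
player uses one and the same strategy $\pi$ throughout intervals
$[l_i,r_i)$, $i\ge1$, and that
\[
l_i\to\infty,\qquad l_i/r_i\to\alpha<1,\qquad
x_{l_i}\to x,\qquad x_{r_i}\to y.
\]
Then $y=\alpha x+(1-\alpha)\bar\kappa(\pi,\sigma)$ for some
$\sigma\in\Pi^a$.
\end{lemma}

\begin{proof}
For each of the finitely many quadruples $(\theta,u,a,\theta')$ put
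\[
M_n:=\sum_{j<n}\one_{\{\theta_j=\theta,\,a_j=a\}}
\Big(\one_{\{u_j=u,\,\theta_{j+1}=\theta'\}}
-\pi_j(u|\theta)\,p(\theta'|\theta,u,a)\Big).
\]
By~\eqref{model} this is a martingale with increments bounded by $1$,
so the strong law gives $M_n/n\to0$ almost surely. (Indeed
$\mathbb EM_n^2\le n$, so $\sum_m(M_{m^2}/m^2)^2$ is almost surely
finite, and $|M_n-M_{m^2}|\le2m$ for $m^2\le n<(m+1)^2$.) Fix a path
on which $M_n/n\to0$ for every quadruple.

Let $\mu_i$ be the empirical distribution of
$(\theta_j,u_j,a_j,\theta_{j+1})$ over $l_i\le j<r_i$, and pass to a
subsequence along which $\mu_i\to\mu$. Factor the
$(\theta,a)$-marginal of $\mu$ as $\eta(\theta)\sigma(a|\theta)$,
where $\eta$ is a distribution on $S$ and $\sigma\in\Pi^a$. Since
$\alpha<1$, we have $(M_{r_i}-M_{l_i})/(r_i-l_i)\to0$, which says
that
\[
\mu(\theta,u,a,\theta')
=\eta(\theta)\,\sigma(a|\theta)\,\pi(u|\theta)\,p(\theta'|\theta,u,a).
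\]
The first and last marginals of $\mu_i$ differ by at most
$1/(r_i-l_i)$ at each state, so the last marginal of $\mu$ is also
$\eta$. Summing the display over $\theta,u,a$ now shows that $\eta$
is stationary for $(\pi,\sigma)$, that is, $\eta=\eta^{\pi,\sigma}$.
Hence $\int\kappa\,d\mu=\bar\kappa(\pi,\sigma)$. It remains to let
$i\to\infty$ in the identity
\[
x_{r_i}=\frac{l_i}{r_i}\,x_{l_i}
+\Big(1-\frac{l_i}{r_i}\Big)\int\kappa\,d\mu_i.\qedhere
\]
\end{proof}

\section{Almost sure convergence}
\label{asc}

The rest of the argument is deterministic. We first check that the
average does not move far within one block.

\begin{lemma}\label{block}
Let $k\ge1$, $l=s_k$ and $l\le n\le s_{k+1}$. Then
\begin{equation}\label{double}
\Delta(x_n)\le2\Delta(x_l)+v/l.
\end{equation}
If $x_l\notin\D$ and $q=Q(x_l)$, then also
\begin{equation}\label{near}
\Delta(x_l)\le2\Delta(q)\qquad\text{and}\qquad
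\|x_n-q\|\le\tfrac56\rho(q)+v/l.
\end{equation}
\end{lemma}

\begin{proof}
If $x_l\in\D$, the block has one step and \eqref{double} follows
from~\eqref{step}. Otherwise, note that the inequality in~(a) fails
for $y\in\D$, so $\rho(q)\le\Delta(q)$. With~(b) this gives
$\rho(q)/2\le\Delta(x_l)\le2\Delta(q)$. By~\eqref{step}, the
minimality in~\eqref{switch}, and~(d),
\[
\|x_n-x_l\|\le v\,(T(q)+1/l)\le\rho(q)/3+v/l.
\]
Since $\rho(q)/3\le\Delta(x_l)$ and $\|x_l-q\|<\rho(q)/2$, the two
remaining bounds follow by the triangle inequality.
\end{proof}

\begin{theorem}[Kamal]\label{main}
Under the assumptions of Section~\ref{basic}, let the player follow
the scheme described there. Then, however the adversary plays, almost
surely all limit points of $(x_n)$ belong to $\D$.
\end{theorem}

\begin{proof}
Fix a path with the property of Lemma~\ref{average}, and let
$L:=\limsup_k\Delta(x_{s_k})$. By~\eqref{double} it is enough to show
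that $L=0$. Suppose $L>0$. By compactness there is a subsequence
$[l_i,r_i)$ of the blocks with
\[
x_{l_i}\to x,\qquad x_{r_i}\to y,\qquad l_i/r_i\to\alpha,\qquad
\Delta(x)\le\Delta(y)=L.
\]
By~\eqref{double}, $\Delta(x)\ge L/2$. So for large $i$ we have
$x_{l_i}\notin\D$ and, by~\eqref{near}, $\Delta(Q(x_{l_i}))\ge L/5$.
By~(c) we may pass to a further subsequence whose blocks all have the
same centre $q$. Then \eqref{near} gives $y\in B(q,\rho(q))$, and
\eqref{switch} gives $(r_i-l_i)/l_i>T(q)$, so that $\alpha<1$.
Lemma~\ref{average} therefore yields
\[
y=\alpha x+(1-\alpha)w,\qquad
w=\bar\kappa(\pi^q,\sigma)\ \text{ for some }\sigma\in\Pi^a.
\]

Consider the affine function $f(z):=\langle z-y_\D,\ y-y_\D\rangle$.
By~(a), $f(w)<0$. By~\eqref{proj} and the Cauchy--Schwarz inequality,
\[
f(x)=f(x_\D)+\langle x-x_\D,\ y-y_\D\rangle
\le\Delta(x)\Delta(y)\le L^2.
\]
Hence $L^2=f(y)=\alpha f(x)+(1-\alpha)f(w)<L^2$, a contradiction.
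\end{proof}

\emph{Remark.}\ \ In~\cite{kamal} the theorem is worded for paths
outside a particular null set $N$. A path is in $N$ if, for some $q$,
the mean rewards over a fixed dyadic portion of the blocks with
centre $q$ have a limit point outside the closure $R_q$ of
$\{\bar\kappa(\pi^q,\sigma):\sigma\in\Pi^a\}$. Portions are measured
in the time scale $\sum1/j$. This wording follows too.
Lemma~\ref{average} shows that $N$ is null. On any path outside $N$,
halving the blocks gives $y=\alpha x+(1-\alpha)w$ with $w$ a convex
combination of two points of $R_q$. Then $f(w)\le0$, and the
contradiction stands.

\section{Conclusion}
\label{conclusion}

The convergence of Kamal's scheme rests on the strong law for
transition counts and on one affine inequality. We end with three
comments on the scope of the proof.

\emph{Non-strict separation.}\ \ Assumption~\ref{sep} may be weakened
from `$<0$' to `$\le0$', provided that the radii are chosen to
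satisfy~(a) with $\Delta(y)^2$ in place of $0$ on the right. Such
radii exist by the same continuity argument, since $\Delta(q)^2>0$.
The new inequality still fails for $y\in\D$, as Lemma~\ref{block}
requires. It also gives $f(w)<L^2$, which suffices for the last line
of the proof of Theorem~\ref{main}.

\emph{Recurrence.}\ \ Ergodicity was used only through the uniqueness
of $\eta^{\pi,\sigma}$. Periodic chains and transient states are thus
allowed, as long as each pair of strategies has a single recurrent
class.

\emph{Rates.}\ \ Like the original proof, this one proceeds by
compactness and gives no rate of convergence.

\end{document}
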